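# Hyperparameter marginalization in nonlinear PDE-governed Bayesian inverse problems from a bounded number of linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hierarchical Bayesian inverse problems in which a Matérn field with unknown amplitude and length scale enters an elliptic PDE nonlinearly. For linear forward maps, Reilly and Stadler showed that one low-rank decomposition can serve all evaluations of the hyperparameter marginal. We prove that the nonlinear problem reduces to finitely many such linear problems. For every Matérn smoothness $\nu>0$ in dimension $d\le3$, a signed sum of $2k+1$ linear Gaussian log-marginals reproduces the hyperparameter posterior in total variation, at an algebraic rate as the noise level tends to zero. The integer $k$ depends only on $\nu$ and $d$. The linear forward operators do not depend on the hyperparameters and come from $k+1$ maximum a posteriori (MAP) solves. Neither posterior sampling nor higher derivatives of the forward map are needed. We also show that a correction is necessary: for $\nu<d/4$, which includes the bi-Laplacian prior in three dimensions, a single linearization can have total variation error arbitrarily close to one.

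## 1. Introduction

When the forward map is linear and the prior is conditionally Gaussian, the parameter field can be integrated out in closed form. Each value of the hyperparameter marginal then costs a determinant and a linear solve. Reilly and Stadler [1] amortize this cost by decomposing the precision update once, preconditioned by the weakest prior of the family. They propose treating nonlinear maps by linearization and leave the analysis of the resulting error open.

There are two obstacles. Linearizing anew for each hyperparameter destroys the amortization. Moreover, the marginal narrows as the data improve, so a shrinking linearization error can still move it by many standard deviations. This paper overcomes both.

### 1.1 Problem statement

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\le3$, and let $\xi$ be white noise on $L^2(\mathbb T)$. We observe

$$y=\mathcal G(m)+\sigma\xi,\qquad m\sim\mathcal N(0,C_\theta),\qquad C_\theta=e^t(\kappa-\Delta)^{-s},\qquad s=\nu+\tfrac d2 .\tag{1.1}$$

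The map $\mathcal G$ is a nonlinear PDE solution operator, and $\sigma,\nu>0$ are known. The hyperparameter $\theta=(t,\kappa)$ has a bounded density $\pi_{\rm hyp}$ on $\Theta=[t_-,t_+]\times[\kappa_-,\kappa_+]$, with $\kappa_->0$. The prior of [1] is, after reparametrization, the case $s=2$. The weakest prior of the family is $\hat C=C_{\hat\theta}$, where $\hat\theta=(t_+,\kappa_-)$.

Let $\ell(\theta)$ be the log marginal likelihood, so that $\pi(\theta|y)\propto e^{\ell(\theta)}\pi_{\rm hyp}(\theta)$. We want to approximate $\pi(\cdot|y)$ in total variation (TV) as $\sigma\to0$, using only linear Gaussian problems with $\theta$-independent forward operators.

### 1.2 Related literature

The linear methods of [1] build on the low-rank updates of [2, 3]. For non-Gaussian models, the standard deterministic approach is the integrated nested Laplace approximation (INLA) [4]. Ogden [5] showed that the validity of an approximate likelihood is governed by the error in its score. For a two-level model with $n$ groups, she proved the Laplace approximation valid when the group size grows faster than $n^{1/4}$, and observed failure at slower growth. Theorem 5.1 is an analogue of that failure.

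Laplace approximations in inverse problems are analyzed in [6]. Katsevich and Katsevich [7] expand high-dimensional Laplace integrals to every order. They require the dimension to be small relative to the concentration parameter, and their coefficients involve derivative tensors of increasing order. Other methods restore exactness by Markov chain Monte Carlo or importance sampling [8, 9], which evaluate the nonlinear model at every hyperparameter visited.

Closest in spirit to our construction are the simulation-based corrections of Kuk [10] and the MUSE method of Millea and Seljak [11]. MUSE subtracts a simulated mean from a MAP-based score. This makes the score unbiased, and exact in Gaussian models, but unbiasedness alone does not identify the posterior. Our binomial weights are those of the iterated bootstrap [12], in the form of the bootstrap chains studied by Koltchinskii [13].

We also borrow Gobet's representation of a score by Malliavin calculus [14], and the device of applying the differential operator to the data, as in [15]. Only $t$ can be estimated consistently when $d\le3$ [16], so the posterior of $\kappa$ does not become Gaussian.

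### 1.3 Contributions and limitations

Our main result, Theorem 3.1, gives an asymptotically exact hyperparameter marginal for every $\nu>0$ from a number of linearizations that does not grow as $\sigma\to0$. We know of no earlier result of this kind for a nonlinear PDE. The nonlinearity need not be small, and the proof uses no Gaussian approximation of the posterior of $m$. Corollary 3.2 carries the result through low-rank truncation, after which evaluating the marginal requires no forward or adjoint solves. Theorem 5.1 shows that the correction cannot be omitted.

We assume a well-specified model, a periodic domain, observation of the whole state, and exact MAP solves. Our assumption on $\mathcal G$ covers log-normal source and reaction coefficient problems. It does not cover severely ill-posed problems such as the initial condition example of [1]. The number of linearizations we prove sufficient is large and has not been optimized, and we make no claim about performance at a given noise level.

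## 2. Preliminaries

### 2.1 Scales and notation

The resolved frequency, the effective dimension, and two amplitudes are

$$N=\sigma^{-1/(s+2)},\qquad n=N^d,\qquad \eta=N^{-s},\qquad \varepsilon=\eta\sqrt n=N^{-\nu}.$$

Put $\Lambda=(I-\Delta)^{1/2}$ and $\Lambda_N=\Lambda/N$. Fourier multipliers are identified with their symbols on $l\in\mathbb Z^d$. The pairing $\langle f,g\rangle=\int fg$ is bilinear also for complex functions, and $*$ is the corresponding transpose.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$. We write $X\prec x$ if, for every $\epsilon>0$, $|X|\le N^\epsilon x$ w.o.p. All estimates are uniform over $\Theta$.

We use the following standard consequence of the Dudley and Borell inequalities. If a centered stationary Gaussian field has spectrum at most $A^2M^{-d}(1+|l|/M)^{-d-c}$, with $M\ge2$ and $c>0$, then its supremum norm has mean $O(A\sqrt{\log M})$ and Gaussian tails on the scale $A$.

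### 2.2 Assumptions on the forward map

Let $F=\Lambda^2\mathcal G$ and $J_a=F'(a)$. For real $a,a'\in L^\infty$, the letter $L$ denotes a bound of the form $\exp(C(1+\|a\|_\infty+\|a'\|_\infty))$. The constant $C$ may change from line to line.

**Assumption 2.1.** The map $F:L^\infty\to L^\infty$ has the following properties.

(a) It extends holomorphically to the complex ball of radius $1/L$ about each real $a$. On this ball, for $i=1,2$ and all $p_j\in[1,\infty]$ with $\sum_j1/p_j=1$,

$$|\langle h_0,F^{(i)}[h_1,\dots,h_i]\rangle|\le L\prod_{j=0}^i\|h_j\|_{p_j}.$$

(b) $J_a$ has the form $T\psi$, and $F(a')-F(a)=J(a'-a)$ for some $J$ of this form. Here $\psi$ is multiplication by a function with values in $[1/L,L]$, and $T^{\pm1}$ have norm at most $L$ on $L^2$ and on $H^{-2}$. Moreover, $T-I$ and $T^*-I$ have norm at most $L$ from $L^2$ to $L^4$ and from $L^4$ to $L^\infty$.

*Source identification.* Let $\mathcal G(m)=u$ solve $-\Delta u+\mathbf v\cdot\nabla u+cu=\phi(m)$, with $\mathbf v$ smooth and divergence free and $c>0$. Take $\phi(m)=e^m$, or $\phi(m)=m+\lambda e^m$ with $\lambda\in[0,1]$. Then $\psi$ is a difference quotient of $\phi$, and $T=\Lambda^2(-\Delta+\mathbf v\cdot\nabla+c)^{-1}$ is invertible and differs from $I$ by a pseudodifferential operator of order $-1$. The assumption follows.

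*Reaction coefficient.* Let $(-\Delta+e^m)u_m=f$ with $f$ continuous and positive, and put $\mathcal G(m)=-u_m$. By the maximum principle, $S_a=(-\Delta+e^a)^{-1}$ has norm at most $L$ on every $L^p$, and $1/L\le u_a\le L$. Part (b) holds with

$$T=\Lambda^2S_{a'}=I+(1-e^{a'})S_{a'},\qquad \psi=u_a\frac{e^{a'}-e^a}{a'-a},$$

because $T^{-1}=I+(e^{a'}-1)\Lambda^{-2}$, $\Lambda^{-2}T\Lambda^2=T^*$, and $H^2\subset L^\infty$. Part (a) follows from the Neumann series for $S_a$ and Hölder's inequality.

### 2.3 Linear Gaussian problems in saddle point form

A linear problem with operator $A$, data $y$, and prior covariance $C$ has log marginal likelihood

$$\mathcal L(A,y,C)=-\tfrac12\log\det(I+CH)+\tfrac12\langle f,(C^{-1}+H)^{-1}f\rangle,\qquad H=\frac{A^*A}{\sigma^2},\quad f=\frac{A^*y}{\sigma^2}.\tag{2.1}$$

We work with the rescaled data $z=\Lambda^2y$. Its noise $\zeta=\sigma\Lambda^2\xi$ has covariance $\eta^2R$, where $R=\Lambda_N^4$. The field $\zeta_*=(I+R)^{-1}\zeta$ satisfies $\|\zeta_*\|_\infty\prec\varepsilon$. With $J=\Lambda^2A$ and $Q=\eta^2C^{-1}$, the posterior mean $\mu$ solves

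$$\mathcal K(Q,J)\binom\mu w=\binom0z,\qquad \mathcal K(Q,J)=\begin{pmatrix}Q&J^*\\J&-R\end{pmatrix}.$$

Let $(\Sigma,K)$ be the first row of $\mathcal K^{-1}$. Then $\eta^2\Sigma$ is the posterior covariance and $KJ=I-\Sigma Q$. If $\partial C=BC$ for a multiplier $B$, differentiating (2.1) gives

$$2\,\partial\mathcal L=\eta^{-2}\langle\mu,QB\mu\rangle-\operatorname{tr}(KJB).\tag{2.2}$$

For $C_\theta$ we have $B_t=I$ and $B_\kappa=-s(\kappa-\Delta)^{-1}$.

Put $Q_\theta=\eta^2C_\theta^{-1}$ and $\hat Q=Q_{\hat\theta}$. The symbols $(Q_\theta\Lambda_N^{-2s})^{\pm1}$ are a constant plus a square-summable sequence, so these multipliers are bounded on $L^\infty$. Finally, let $\mathcal D=\operatorname{diag}(I+\Lambda_N^{2s},I+R)$, let $V$ be the space with norm $\|\mathcal D^{1/2}\cdot\|_2$, and put $\omega=\min(d,2)$. Note that $(d+1)/2\le\omega\le2s$.

**Lemma 2.2.** *Let $J$ be as in Assumption 2.1(b), and let $Q$ be a multiplier with $c\Lambda_N^{2s}\le Q\le C(I+\Lambda_N^{2s})$. Then*

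$$\|h\|_2\le L\big(\|\Lambda_N^sh\|_2+\|(I+R)^{-1/2}Jh\|_2\big),\tag{2.3}$$

*and $\mathcal K^{-1}:V^*\to V$ has norm at most $L$. The operators $\mathcal K^{-1}$, $\mathcal K^{-1}\mathcal D$, and $\mathcal D\mathcal K^{-1}$ have norm at most $L$ on $L^2$, and also on $L^\infty$ if $Q=Q_\theta$.*

*Proof.* Let $\Pi$ project onto the frequencies with $\Lambda\le N$. From $L^{-1}\|g\|_2^2\le\langle\psi g,g\rangle$ we get

$$\|g\|_2\le L\big(\|\Pi\psi g\|_2+\|(I-\Pi)g\|_2\big).$$

Taking $g=h$ and using the bounds on $T^{-1}$ gives (2.3). Taking $g=T^*h$ gives

$$\|h\|_2\le L\big(\|R^{1/2}h\|_2+\|(I+\Lambda_N^{2s})^{-1/2}J^*h\|_2\big).$$

For $U=(u,w)$, pairing $\mathcal KU$ with $(u,-w)$ yields $\langle u,Qu\rangle+\langle w,Rw\rangle\le\|\mathcal KU\|_{V^*}\|U\|_V$. Apply the two inequalities above to $u$ and $w$, and express $Ju$ and $J^*w$ through $\mathcal KU$. This gives

$$\|U\|_V\le L\big(\|\mathcal KU\|_{V^*}^{1/2}\|U\|_V^{1/2}+\|\mathcal KU\|_{V^*}\big).$$

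Since $\mathcal K$ is symmetric, it is invertible with the stated bound.

For the $L^\infty$ bound, first let $T=I$. We use a commutator argument in the manner of [17]. Let $\Gamma$ be $\mathcal K^{-1}$ applied to a unit point mass at $x^0$ in one component, so that $\|\Gamma\|_V\le L\sqrt n$. Let $\varphi=N(e^{2\pi\mathrm i(x_j-x_j^0)}-1)$. This function commutes with $\psi$ and annihilates the point mass.

For $i\le\omega$, the $i$-fold commutator of $Q_\theta$ with $\varphi$ is, up to a modulation, $N^i$ times an $i$th difference of the symbol. It is therefore bounded by $C\Lambda_N^{2s-i}\le C(1+\Lambda_N^{2s})$. The same argument applies to $R$, so these commutators of $\mathcal K$ are bounded from $V$ to $V^*$. Now

$$\mathcal K\varphi\Gamma=[\mathcal K,\varphi]\Gamma,\qquad \mathcal K\varphi^2\Gamma=2[\mathcal K,\varphi]\varphi\Gamma-[[\mathcal K,\varphi],\varphi]\Gamma .$$

Hence $\|(1+N|x-x^0|)^\omega\Gamma\|_2\le L\sqrt n$. As $\omega>d/2$, Cauchy–Schwarz gives $\|\Gamma\|_1\le L$. By symmetry and interpolation, $\mathcal K^{-1}$ is bounded on every $L^p$.

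For general $T$, put $\mathcal K_\psi=\mathcal K(Q,\psi)$. The identity $\mathcal K^{-1}=\mathcal K_\psi^{-1}-\mathcal K_\psi^{-1}(\mathcal K-\mathcal K_\psi)\mathcal K^{-1}$ improves the $L^2$ bound first to $L^4$ and then to $L^\infty$. The bounds involving $\mathcal D$ follow because $\mathcal K-\operatorname{diag}(Q,-R)$ is bounded. ∎

## 3. Approximation of the marginal by repeated linearization

### 3.1 Linearization at the weakest-prior MAP point

Given data $y$, let $\hat m$ be a measurably chosen minimizer of

$$\Phi(u)=\tfrac12\langle u,\hat C^{-1}u\rangle+\tfrac1{2\sigma^2}\|\mathcal G(u)\|_2^2-\tfrac1{\sigma^2}\langle y,\mathcal G(u)\rangle$$

over $u\in H^s$ with $\|u\|_\infty\le(\log N)^{2/3}$. The constraint will be inactive w.o.p. With $A=\mathcal G'(\hat m)$, define

$$\ell^{\rm lin}(\theta)=\mathcal L\big(A,\;y-\mathcal G(\hat m)+A\hat m,\;C_\theta\big).\tag{3.1}$$

### 3.2 A conditionally linear companion model

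Fix

$$0<\tau\le\frac{\min(\nu,1/2)}{3s},\qquad \alpha=\min\Big(\nu,\frac d8\Big),\qquad N_0=N^{1-\tau}.$$

Let $P$ project onto the frequencies $|l|_\infty\le N_0$. Let $\eta_0^2\asymp N_0^{-2s}$ be half the minimum of $C_\theta(l)$ over these frequencies and $\theta\in\Theta$. We split $C_\theta$ into a coarse and a fine part,

$$C^{\rm c}_\theta=P(C_\theta-\eta_0^2),\qquad C^{\rm f}_\theta=\eta_0^2P+(I-P)C_\theta .$$

Thus $m=a+b$ with independent $a\sim\mathcal N(0,C_\theta^{\rm c})$ and $b\sim\mathcal N(0,C_\theta^{\rm f})$.

In the *companion model* one observes $a$ exactly, together with $\mathcal G'(a)b+\sigma\xi$. Its log likelihood is

$$\ell^\circ(\theta)=\log\mathcal N(a;0,C_\theta^{\rm c})+\mathcal L\big(\mathcal G'(a),\;\mathcal G'(a)b+\sigma\xi,\;C_\theta^{\rm f}\big).\tag{3.2}$$

We cannot evaluate (3.2) for the actual data, since $a$, $b$, and $\xi$ are unknown. We can evaluate it for simulated data.

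### 3.3 The corrected marginal

Let $\mathcal Q(u)$ be the average of $(\kappa_-+4\pi^2|l|^2)^su_lu_{-l}$ over the band $N_0<|l|_\infty\le2N_0$, where $u_l$ are the Fourier coefficients of $u$. It serves as a rough estimate of $e^t$.

Let $\hat m_0$ and $\ell_0^{\rm lin}$ be computed from $y_0=y$. For $j=1,\dots,k$:

1. Set $a_j=P\hat m_{j-1}$ and $e^{t_j}=\mathcal Q(\hat m_{j-1})$.
2. Draw $b_j\sim\mathcal N(0,C^{\rm f}_{(t_j,\kappa_-)})$ and fresh white noise $\xi_j$. Set $y_j=\mathcal G(a_j+b_j)+\sigma\xi_j$.
3. Compute $\hat m_j$ and $\ell_j^{\rm lin}$ from $y_j$, and $\ell^\circ_j$ from $(a_j,b_j,\xi_j)$.

The approximation is

$$\pi_k(\theta)\propto e^{\ell_k(\theta)}\pi_{\rm hyp}(\theta),\qquad \ell_k=\ell_0^{\rm lin}+\sum_{j=1}^k(-1)^j\binom kj\big(\ell_j^{\rm lin}-\ell_j^\circ\big).\tag{3.3}$$

**Theorem 3.1.** *Let $d\le3$ and $\nu>0$, and let Assumption 2.1 hold. Fix an integer $k\ge d/(2\alpha\tau)$. Then, as $\sigma\to0$,*

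$$\mathbb E\,\mathrm{TV}\big(\pi(\cdot|y),\pi_k\big)\le N^{-\tau d/4+o(1)}.$$

*The expectation is over the hierarchical model (1.1) and one run of steps 1–3.*

### 3.4 Computational cost

The offline phase consists of $k+1$ MAP solves and $k$ simulations. Formula (3.3) contains $2k+1$ terms of the form (2.1). Each has a $\theta$-independent operator and a prior covariance dominated by $\hat C$, so the weakest-prior truncation of [1] applies. It replaces $H$ by $\hat C^{-1/2}[\hat C^{1/2}H\hat C^{1/2}]_q\hat C^{-1/2}$, where $[\cdot]_q$ keeps the $q$ leading eigenpairs.

**Corollary 3.2.** *Theorem 3.1 remains true, with a possibly smaller positive exponent, if every $H$ in (3.3) is replaced by its weakest-prior truncation of rank $q=\lceil n^{1+d/(s+2)}\rceil$.*

The truncation is used in both terms of (2.1), so no conjugate gradient iterations are needed online.

## 4. Error analysis

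Let $\ell_0^\circ$ be the companion log likelihood built from the true $(a_0,b_0,\xi_0)$. We first show that the true score is close to the conditional expectation of $\nabla\ell_0^\circ$. We then show that $\nabla\ell_0^\circ$ is close to the computable quantity $\nabla\ell_k$.

Gradients are measured by $|\nabla f|_*=n^{-1/2}|\partial_tf|+|\partial_\kappa f|$. Put

$$\rho=N^{-\tau},\quad n_0=N_0^d,\quad \varepsilon_0=N_0^{-\nu},\quad r=\varepsilon_0\rho^{-\alpha},\quad \gamma=\rho^{2s},\quad \delta_N=\rho^{d/4}.$$

The choice of $\tau$ gives $\max(\varepsilon,N^{-1/2})\le\rho^{3s}$ and $\sqrt n\le N_0^2$. Comparing exponents yields

$$r\le\gamma,\qquad \gamma r\le\varepsilon,\qquad \sqrt n\,N^{-\omega}\le\gamma,\qquad \frac{\gamma r^2}{\eta^2}\le\sqrt{nn_0}\,\delta_N,\qquad \frac{\varepsilon_0^2}{\eta}\le\sqrt n\,\delta_N.\tag{4.1}$$

We write $Q^{\rm f}=\eta^2(C_\theta^{\rm f})^{-1}$, $B^{\rm f}=B(I-P)$, and $B^{\rm c}=BPC_\theta/C_\theta^{\rm c}$. Thus $\partial C^{\rm f}=B^{\rm f}C^{\rm f}$ and $\partial C^{\rm c}=B^{\rm c}C^{\rm c}$.

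### 4.1 The score of the nonlinear problem

**Proposition 4.1.** *Let the data be generated with hyperparameter $\theta$. For every $p<\infty$, the $L^p$ norm of $\big|\nabla\ell(\theta)-\mathbb E_\theta[\nabla\ell_0^\circ(\theta)\,|\,y]\big|_*$ is at most $C_p\delta_N\log N$. The $L^p$ norm of $\nabla\ell_0^\circ(\theta)$ is polynomially bounded in $N$.*

*Proof.* We drop the index $0$. Write $a=(C^{\rm c})^{1/2}x$ and $b=(C^{\rm f})^{1/2}x'$, so that $(x,x',\xi)$ is standard Gaussian. Let $\delta$ be the Gaussian divergence, the adjoint of the Malliavin derivative $D$. Meyer's inequality [18, Section 1.5] states that, for $1<p<\infty$,

$$\|\delta(U)\|_{L^p}\le C_p\big\|\,|U|+\|DU\|_{\rm HS}\big\|_{L^p}.$$

Let $\partial$ be $\partial_t$ or $\partial_\kappa$. At fixed $(x,x',\xi)$ we have $\partial z=\frac12J_m(B^{\rm c}a+B^{\rm f}b)$. Suppose the derivative of $z$ along a vector field $U$ equals $\partial z$. Then $\partial\,\mathbb E\varphi(z)=\mathbb E[\varphi(z)\delta(U)]$ for smooth cylindrical $\varphi$. Hence the marginal likelihood is weakly differentiable in $\theta$, and $\partial\ell=\mathbb E[\delta(U)|y]$. We construct such a field as $U=U^\circ+U'$.

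Let $Y=(x',\xi)$ and $\mathbb B=\operatorname{diag}(B^{\rm f},0)$. Let $\mathcal P^\perp$ be the orthogonal projection onto the kernel of $Y\mapsto\mathcal G'(a)(C^{\rm f})^{1/2}x'+\sigma\xi$, and let $\mathcal P=I-\mathcal P^\perp$. These projections depend only on $x$, and $\|\mathcal P\mathbb B\|_{\rm HS}^2\le C\operatorname{tr}(KJ_a)\le Ln$ by Lemma 2.2. Define

$$U^\circ=\tfrac12\big(B^{\rm c}x,\;(\mathcal P\mathbb B-\mathcal P^\perp\mathbb B\mathcal P)Y\big).$$

The operator acting on $Y$ has symmetric part $\mathcal P\mathbb B\mathcal P$. Therefore

$$2\delta(U^\circ)=\langle x,B^{\rm c}x\rangle-\operatorname{tr}B^{\rm c}+\langle Y,\mathcal P\mathbb B\mathcal PY\rangle-\operatorname{tr}(\mathcal P\mathbb B\mathcal P)=2\,\partial\ell^\circ,$$

by (2.2). This also proves the polynomial moment bound.

Next, $\mathbb B-\mathcal P\mathbb B+\mathcal P^\perp\mathbb B\mathcal P=\mathcal P^\perp\mathbb B(I+\mathcal P)$, and the companion observation map annihilates the range of $\mathcal P^\perp$. So $\partial z$ minus the derivative of $z$ along $U^\circ$ equals

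$$g=\tfrac12(J_m-J_a)(I-KJ_a)B^{\rm f}(b+\mu^\circ),\qquad \mu^\circ=K(J_ab+\zeta),$$

where $K$ belongs to $\mathcal K(Q^{\rm f},J_a)$. Let $(u,w)=\mathcal K(Q^{\rm f},J_m)^{-1}(0,g)$ and

$$U'=\eta^{-1}\big(0,\;(Q^{\rm f})^{1/2}u,\;-R^{1/2}w\big).$$

The derivative of $z$ along $U'$ is $J_mu-Rw=g$, as required.

Put $\beta=\|b\|_\infty+\|\zeta_*\|_\infty$. By Lemma 2.2, $|U'|\le L\eta^{-1}\|B^{\rm f}\|\beta^2$. The field $U'$ is a smooth function of $(a,b,\zeta_*)\in(L^\infty)^3$. By the resolvent identity and Cauchy's estimate for $J$, its derivative in a direction $(\dot a,\dot b,\dot\zeta_*)$ is at most

$$L\eta^{-1}\|B^{\rm f}\|\big(\beta\dot\beta+\beta^2(\|\dot a\|_\infty+\dot\beta)\big),\qquad \dot\beta=\|\dot b\|_\infty+\|\dot\zeta_*\|_\infty .$$

The mean square of this derivative, over directions distributed as an independent copy of $(a,b,\zeta_*)$, is $\|DU'\|_{\rm HS}^2$. All moments of $L$, $\|a\|_\infty$, and $\beta/(\varepsilon_0\sqrt{\log N})$ are bounded. Hence

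$$\|\delta(U')\|_{L^p}\le C_p\eta^{-1}\|B^{\rm f}\|\varepsilon_0^2\log N .$$

Since $\|B_t^{\rm f}\|=1$ and $\|B_\kappa^{\rm f}\|\le CN_0^{-2}\le Cn^{-1/2}$, the claim follows from (4.1). ∎

### 4.2 Dependence on the coarse field

We now condition on $a_0$. With overwhelming probability, $\|a_0\|_\infty\le\frac12(\log N)^{2/3}$, so that $L=N^{o(1)}$. Also, up to fixed powers of $\log N$,

$$\|\Lambda_N^{2s}a_0\|_\infty\prec\gamma\varepsilon_0,\qquad \|\Lambda_N^sa_0\|_2^2\prec\eta^2n_0=\gamma\varepsilon_0^2,\qquad \|\Lambda^{-1}\Lambda_N^sa_0\|_2^2\prec N^{-\omega}\varepsilon^2 .\tag{4.2}$$

Fix such an $a_0$ and a value $t_0\in[t_-,t_+]$.

Let $\mathbb D$ be the complex domain of all $X=(t',a,b_*,\zeta_*)$ with $Pa=a$, $|t'-t_0|<1$, and

$$\|a-a_0\|_\infty,\ \|b_*\|_\infty,\ \|\zeta_*\|_\infty<r.$$

A point of $\mathbb D$ determines

$$b=\big(P+e^{t'/2}(I-P)\big)b_*,\qquad m=a+b,\qquad \zeta=(I+R)\zeta_*,\qquad z=F(m)+\zeta .$$

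The simulation amplitude $t'$ is distinct from the point $\theta$ at which the likelihoods are evaluated.

For a holomorphic scalar- or field-valued map $\Psi$ on $\mathbb D$, write $\Psi=\mathcal O(c)$ if, uniformly on $\mathbb D$,

$$\|\Psi\|_\infty\prec c,\qquad \|\Psi'[\dot X]\|_2\prec c\Big(|\dot t'|+\frac{\|\dot a\|_2+\|\dot b_*\|_2+\|\dot\zeta_*\|_2}{r}\Big).$$

The first bound will control bias and the second will control fluctuations. Fixed operators that are bounded on both $L^2$ and $L^\infty$ preserve this notation. If $\Psi_i=\mathcal O(c_i)$, then $\langle\Psi_1,A\Psi_2\rangle=\mathcal O(\|A\|_{2\to2}c_1c_2)$ and $\langle g,\Psi_1\rangle=\mathcal O(\|g\|_2c_1)$ for fixed $A$ and $g$.

**Lemma 4.2.** *For large $N$, the MAP point $\hat m$ and the gradients of $\ell^{\rm lin}$ and $\ell^\circ$ extend from real $X$ to holomorphic maps on $\mathbb D$. They satisfy*

$$\hat m-m=\big[\mathcal K(\hat Q,J_{a_0})^{-1}(-\hat Qb,\zeta)\big]_1+\mathcal O(\gamma r),\tag{4.3}$$

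$$n^{-1/2}\partial_t(\ell^{\rm lin}-\ell^\circ),\quad \partial_\kappa\ell^{\rm lin},\quad \partial_\kappa\ell^\circ\;=\;\mathcal O(\sqrt{n_0}\,\delta_N),\tag{4.4}$$

*and $\partial_t\ell^{\rm lin}=\mathcal O(r^2/\eta^2)$. The bounds on these scores also hold for their $\theta$-derivatives.*

*Proof.* We allow complex $\theta$ within distance $\exp(-(\log N)^{3/4})$ of $\Theta$. By a Neumann series, the $L^2$ and $L^\infty$ bounds of Lemma 2.2 persist for $\mathcal K_0=\mathcal K(Q_\theta,J_{a_0})$. The last assertion then follows from the others by Cauchy's estimate. We write $Q=Q_\theta$.

*Perturbations.* The projection $P$ has norm $O(\log^dN)$ on $L^\infty$. By Bernstein's inequality, $QP$ and $Q^{\rm f}-Q$ have norm $\prec\gamma$ on $L^2$ and $L^\infty$. Thus $Qa=\mathcal O(\gamma r)$ by (4.2).

If $u-a_0=\mathcal O(r)$, Assumption 2.1(a) shows that $J_u-J_{a_0}$ and its transpose map $\mathcal O(c)$ to $\mathcal O(rc)$. Let $\mathcal K$ be $\mathcal K(Q,J_u)$ or $\mathcal K(Q^{\rm f},J_u)$. Since $r\le\gamma$, a Neumann series shows that

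$$(\mathcal K^{-1}-\mathcal K_0^{-1})\mathcal D\quad\text{and}\quad\mathcal D(\mathcal K^{-1}-\mathcal K_0^{-1})\quad\text{map }\mathcal O(c)\text{ to }\mathcal O(\gamma c).\tag{4.5}$$

*The MAP point.* The optimality conditions are $\hat Q\hat m+J_{\hat m}^*\hat w=0$ and $F(\hat m)-R\hat w=z$. With $v=\hat m-m$, they read

$$\mathcal K(\hat Q,J_{a_0})\binom v{\hat w}=\binom{-\hat Qb-\hat Qa}{\zeta}+\binom{(J_{a_0}-J_{m+v})^*\hat w}{J_{a_0}v-F(m+v)+F(m)} .$$

On an $L^\infty$ ball of radius $N^{o(1)}r$, the last term has size $\prec r^2$ and Lipschitz constant $\prec r$, both in $L^\infty$ and in $L^2$. The contraction principle gives a holomorphic solution. Differentiating the equation shows that $(v,\hat w)=\mathcal O(r)$, and substituting back gives (4.3).

For real $X$, this critical point is the unique constrained minimizer. Indeed, for admissible $\hat m+h$ and $f=F(\hat m+h)-F(\hat m)$,

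$$\eta^2\big(\Phi(\hat m+h)-\Phi(\hat m)\big)=\tfrac12\langle h,\hat Qh\rangle+\tfrac12\langle f,R^{-1}f\rangle+\langle\hat w,f-J_{\hat m}h\rangle\ge\big(L^{-1}-L\|\hat w\|_\infty\big)\|h\|_2^2,\tag{4.6}$$

where we applied (2.3) to the secant operator of Assumption 2.1(b).

*Means and traces.* The posterior means in (3.1) and (3.2) satisfy

$$\mathcal K(Q,J_{\hat m})\binom{\mu-a}{w}=\binom{-Qa}{J_{\hat m}b+\zeta+\mathcal O(r^2)},\qquad \mathcal K(Q^{\rm f},J_a)\binom{\mu^\circ}{w^\circ}=\binom0{J_ab+\zeta}.$$

By (4.5), both solutions are $\mathcal O(r)$ and they differ by $\mathcal O(\gamma r)$. The first rows show that $Q(\mu-a)$ and $Q^{\rm f}\mu^\circ$ are $\mathcal O(r)$.

With the Fourier basis $e_l$, whose elements have modulus one,

$$\operatorname{tr}(KJB)=\sum_l\frac{B(l)}{1+\Lambda_N^{2s}(l)}\,\big\langle e_{-l},(I+\Lambda_N^{2s})KJe_l\big\rangle .$$

By (4.5), each pairing is $\mathcal O(1)$, and the pairings for the two models differ by $\mathcal O(\gamma)$. The absolute values of the weights sum to $O(n)$ for $B=I$, to $O(n_0)$ for $B=P$, and to $\prec nN^{-\omega}$ for $B=B_\kappa$.

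*The $t$-derivative.* We use (2.2). By (4.2), $\langle a,Qa\rangle=\mathcal O(\gamma r^2)$. In the same way, the first term of (3.2) contributes $\mathcal O(\gamma r^2/\eta^2)$ to $\partial_t\ell^\circ$. Moreover,

$$\langle\mu,Q\mu\rangle=\langle a,Qa\rangle+\langle Qa,\mu-a\rangle-\langle\mu-a,J_{\hat m}^*w\rangle,$$

$$\langle\mu^\circ,Q^{\rm f}(I-P)\mu^\circ\rangle=-\langle\mu^\circ,J_a^*w^\circ\rangle+\mathcal O(\gamma r^2).$$

Both expressions are $\mathcal O(r^2)$, and they differ by $\mathcal O(\gamma r^2)$. The traces are $\mathcal O(n)$ and differ by $\mathcal O(\gamma n+n_0)$. Therefore $\partial_t\ell^{\rm lin}=\mathcal O(r^2/\eta^2)$ and $\partial_t(\ell^{\rm lin}-\ell^\circ)=\mathcal O(\gamma r^2/\eta^2)$.

*The $\kappa$-derivative.* We have $|QB_\kappa|\le CN^{-\omega}(1+\Lambda_N^{2s})$. Together with (4.2), this gives

$$\langle a_0,|QB_\kappa|a_0\rangle\prec N^{-\omega}\varepsilon^2,\qquad \|QB_\kappa a_0\|_2\prec N^{-\omega}\varepsilon .$$

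Expanding $\mu$ and $a$ about $a_0$ shows that each of the three quadratic forms is $\mathcal O(N^{-\omega}r^2)$. The traces are $\mathcal O(nN^{-\omega})$. Both $\kappa$-derivatives are thus $\mathcal O(N^{-\omega}r^2/\eta^2)$, and (4.4) follows from (4.1). ∎

### 4.3 Finite differences along the simulation chain

**Proposition 4.3.** *For every true hyperparameter $\theta_0=(t_0,\kappa_0)\in\Theta$,*

$$\sup_\Theta|\nabla(\ell_k-\ell_0^\circ)|_*\prec\delta_N,\qquad \sup_\Theta|\partial_t\partial_\kappa\ell_0^\circ|\prec\sqrt n\,\delta_N,$$

*and $\sup_\Theta|\nabla\ell_k|\le N^C$ w.o.p.*

*Proof.* Changing $\kappa$ multiplies the variances of the Fourier coefficients of $a_0$ and $b_0$ by factors $1+O((1+|l|)^{-2})$ that are bounded above and below. These deviations are square summable since $d\le3$. Hence, for some $c>0$,

$$\text{the likelihood ratio of the laws under }(t,\kappa)\text{ and }(t,\kappa')\text{ is uniformly bounded in }L^{1+c}.\tag{4.7}$$

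Statements that hold w.o.p. therefore transfer between values of $\kappa$, and we may assume $\kappa_0=\kappa_-$.

The true data are then step $0$ of the simulation. That is, the states $\vartheta_j=(t_j,a_j)$ satisfy

$$\vartheta_{j+1}=S(\vartheta_j,W_j),\qquad S=(\log\mathcal Q(\hat m),\,P\hat m),$$

where $W_0,\dots,W_k$ are independent copies of $W=(b_*,\zeta_*)$ and $b_*\sim\mathcal N(0,C^{\rm f}_{(0,\kappa_-)})$.

Let $\mathcal W$ be the set on which the four quantities

$$\frac{\|b_*\|_\infty}{\varepsilon_0},\qquad \frac{\|\zeta_*\|_\infty}{\varepsilon},\qquad \frac{\|(I+\Lambda_N^{2s})^{-1}\hat Qb_*\|_2}{\varepsilon},\qquad \sqrt{n_0}\,\big|\mathcal Q(b_*)^{1/2}-1\big|$$

are less than $2\log N$. With overwhelming probability they are less than $\log N$.

*One step.* Give the complex state space the norm $\max(|t'|,\|a\|_\infty/r)$. Let $\vartheta$ lie in the unit ball about $\vartheta_0$, and let $W\in\mathcal W$. By (4.3) and (4.1), $\|\hat m-m\|_\infty\prec\varepsilon_0$ and $\|\hat m-m\|_2\prec\varepsilon$.

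The quadratic form $\mathcal Q$ does not see $a$ and has norm $O(\varepsilon_0^{-2})$ on $L^2$. Therefore $|e^{-t'}\mathcal Q(\hat m)-1|\prec\varepsilon/\varepsilon_0+n_0^{-1/2}$. So $S$ is holomorphic in $\vartheta$, and

$$\|S(\vartheta,W)-\vartheta\|\prec\frac{\varepsilon_0}r+\frac\varepsilon{\varepsilon_0}+n_0^{-1/2}\le3\rho^\alpha .\tag{4.8}$$

Measure variations of the state by $|\dot\vartheta|_2=|\dot t'|+\|\dot a\|_2/r$. By (4.3), the variation of $\hat m-a$ has $L^2$ norm $\prec\varepsilon_0|\dot\vartheta|_2+\|\dot W\|_2$. Hence

$$|\dot S|_2\prec|\dot\vartheta|_2+\|\dot W\|_2/\varepsilon_0 .\tag{4.9}$$

By (4.8), all states stay near $\vartheta_0$ when every $W_j\in\mathcal W$.

*The finite difference.* Fix $\theta$, and let $\Psi$ be $n^{-1/2}\partial_t$ or $\partial_\kappa$ of $\ell^{\rm lin}-\ell^\circ$ at $\theta$. By (3.3), the corresponding derivative of $\ell_k-\ell_0^\circ$ is

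$$Z=\sum_{j=0}^k(-1)^j\binom kj\Psi(\vartheta_j,W_j),\qquad \Psi=\mathcal O(\sqrt{n_0}\,\delta_N).$$

*Its mean.* Define

$$\bar\Psi(\vartheta)=\mathbb E[\Psi(\vartheta,W)\,|\,\mathcal W],\qquad \mathcal Tf(\vartheta)=\mathbb E[f(S(\vartheta,W))\,|\,\mathcal W].$$

The mean of $Z$ given $\mathcal W^{k+1}$ is $(I-\mathcal T)^k\bar\Psi(\vartheta_0)$. Suppose $f$ is holomorphic and bounded on a ball about $\vartheta_0$ of radius at most one. By (4.8) and Cauchy's estimate, $(I-\mathcal T)f$ is holomorphic and $\prec\rho^\alpha\sup|f|$ on the ball whose radius is smaller by $1/(k+1)$. After $k$ applications, the mean of $Z$ is

$$\prec\rho^{\alpha k}\sqrt{n_0}\,\delta_N\le\delta_N .$$

*Its fluctuations.* Each $W_j$ is the image of white noise under a map of $L^2$ operator norm $O(\varepsilon_0/\sqrt{n_0})$. By (4.9) and the chain rule, the gradient of $Z$ with respect to the white noise is $\prec\delta_N$ on $\mathcal W^{k+1}$.

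Multiply $Z$ by a Lipschitz cutoff that vanishes off $\mathcal W^{k+1}$ and equals one when all the defining quantities are below $\log N$. The cutoff contributes a polynomially bounded gradient, and only on an event of superpolynomially small probability. The Gaussian Poincaré inequality in $L^p$, for arbitrary $p$, and Markov's inequality now give $Z\prec\delta_N$.

A union bound over a polynomially fine grid, with the bounds on $\theta$-derivatives in Lemma 4.2, makes this uniform in $\theta$. The other two assertions follow directly from that lemma. ∎

### 4.4 From scores to total variation

**Lemma 4.4.** *Let $p$ and $q>0$ be absolutely continuous probability densities on a compact interval. Suppose $\operatorname{sign}(\bar t-t)(\log q)'(t)\ge A|t-\bar t|$ for some $\bar t$ in the interval. Then*

$$\mathrm{TV}(p,q)\le2A^{-1/2}\int\big|p'-p(\log q)'\big| .$$

*Proof.* The mass of $q$ beyond $t$, on the side away from $\bar t$, is at most $q(t)\int_0^\infty e^{-Au^2/2}du\le2A^{-1/2}q(t)$. With $f=p/q$, Fubini's theorem gives $\int|f-f(\bar t)|q\le2A^{-1/2}\int|f'|q$. Finally, $\int|f-1|q\le2\int|f-f(\bar t)|q$. ∎

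*Proof of Theorem 3.1.* It suffices to treat the uniform hyperprior. Indeed, reweighting by a bounded density $h$ multiplies the TV distance by at most $2\|h\|_\infty/\pi(h|y)$, and multiplies the law of $y$ by $\pi(h|y)$.

*Scores.* Let $\mathcal F$ be generated by $y$ and the simulation noise. Let $\mathcal A\in\mathcal F$ be the event $\sup_\Theta|\nabla\ell_k|\le N^C$. Since $\ell_k$ is $\mathcal F$-measurable, Propositions 4.1 and 4.3 and Jensen's inequality give, for every $p$,

$$\big\|\mathbf 1_{\mathcal A}\,|\nabla(\ell-\ell_k)(\theta)|_*\big\|_{L^p(\mathbb P_\theta)}\le N^{o(1)}\delta_N .\tag{4.10}$$

*The conditional law of $\kappa$.* Given $t$, the two conditional laws differ in TV by at most $\int|\partial_\kappa(\ell-\ell_k)(t,\kappa')|\,d\kappa'$. By (4.7), (4.10), and Hölder's inequality, the expectation of this quantity on $\mathcal A$ is at most $N^{o(1)}\delta_N$.

*A reference density for $t$.* Let $(t_0,\kappa_0)$ be the true hyperparameter and let $q\propto\exp\ell_0^\circ(\cdot,\kappa_0)$. Condition on $a_0$ and diagonalize the linear observation in the companion model. This gives

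$$2(\log q)'=Z_0(t)+\sum_ip_i(t)(c_i^2-1)+(e^{t_0-t}-1)\,T(t),\qquad T=\sum_ip_i^2c_i^2 .$$

Here the $c_i$ are independent standard normal variables, and $p_i'=p_i(1-p_i)$. The term $Z_0$ comes from the coarse field, and $Z_0,Z_0'\prec n_0$.

The numbers $1-p_i$ are the eigenvalues of the compression of $(Q^{\rm f})^{1/2}\Sigma(Q^{\rm f})^{1/2}$ to the range of $I-P$. By Lemma 2.2, $\sum p_i\prec n$ and $\|\Sigma\|\prec1$. For every $\epsilon\in(0,\tau)$, the multiplier $Q^{\rm f}$ is polynomially small on the frequencies $|l|\le N^{1-\epsilon}$. So at least $cn^{1-\epsilon}$ of the $p_i$ exceed $1/2$. Consequently $1/T\prec1/n$, uniformly in $t$ because $|T'|\le2T$.

The centered sum and its derivative are $\prec\sqrt n$ uniformly in $t$, by moment bounds and Sobolev embedding in $t$. It follows that, w.o.p.,

$$\big(2(\log q)'/T\big)'=-e^{t_0-t}+o(1).$$

Thus $q$ satisfies the hypothesis of Lemma 4.4 with $1/A\prec1/n$. The point $\bar t$ is the zero of $(\log q)'$, or an endpoint if there is none.

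*The marginal law of $t$.* By Proposition 4.3, $|\partial_t\ell_k(t,\kappa)-(\log q)'(t)|\prec\sqrt n\,\delta_N$ uniformly on $\Theta$. The logarithmic derivative of a $t$-marginal is the conditional average over $\kappa$ of the $t$-score. Apply Lemma 4.4 to the $t$-marginals of $\pi(\cdot|y)$ and of $\pi_k$. Their TV distance is

$$\prec\;\delta_N+n^{-1/2}\int|\partial_t(\ell-\ell_k)|\,\pi(d\theta|y).$$

By (4.10), its expectation is at most $N^{o(1)}\delta_N$. Adding the bound for the conditional law of $\kappa$ completes the proof. ∎

*Proof of Corollary 3.2.* Consider one term (2.1), and let $E\succeq0$ be the discarded part of $H$. Put $p=(2s+4)/d>2$. Since $A=\Lambda^{-2}J$ with $\|J\|\prec1$, the eigenvalues of $\hat C^{1/2}H\hat C^{1/2}$ satisfy $\lambda_i\prec(n/i)^p$.

By concavity and $C\preceq\hat C$, the log-determinant changes by at most

$$\operatorname{tr}(\hat CE)=\sum_{i>q}\lambda_i\prec n^{2/p-1}.$$

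By the resolvent identity, the quadratic form changes by

$$\langle\mu,E\mu\rangle+\langle E\mu,(C^{-1}+H-E)^{-1}E\mu\rangle\le(1+\lambda_{q+1})\lambda_{q+1}\langle\mu,C^{-1}\mu\rangle .$$

Here $\lambda_{q+1}\prec n^{-2}$, and the proof of Lemma 4.2 gives $\langle\mu,C^{-1}\mu\rangle\prec r^2/\eta^2\le n^{4/3}$. So $\ell_k$ changes, uniformly on $\Theta$, by at most a negative power of $N$. The same is then true of $\pi_k$ in TV. ∎

## 5. Example: failure of a single linearization for rough priors

Let $\pi_0\propto e^{\ell^{\rm lin}}\pi_{\rm hyp}$ be the uncorrected marginal. Consider the weakly nonlinear source problems

$$\mathcal G_\lambda(m)=(I-\Delta)^{-1}(m+\lambda e^m),\qquad 0\le\lambda\le1,$$

with the uniform hyperprior. Theorem 3.1 applies to each of them.

**Theorem 5.1.** *If $\nu<d/4$, then*

$$\lim_{\lambda_1\to0}\;\liminf_{\sigma\to0}\;\frac1{\lambda_1}\int_0^{\lambda_1}\mathbb E\,\mathrm{TV}\big(\pi(\cdot|y),\pi_0\big)\,d\lambda=1 .$$

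*In particular, for every $\epsilon>0$ there is a fixed $\lambda$ for which the upper limit of $\mathbb E\,\mathrm{TV}$ as $\sigma\to0$ exceeds $1-\epsilon$.*

*Proof.* Use the same $(\theta,m,\zeta)$ for all $\lambda$, and let $S(\lambda)=\partial_t\ell^{\rm lin}(\theta)$ at the true $\theta$. Define $c>0$ by $n\varepsilon^2=\sqrt n\,N^{3c}$. We show that $|S|$ typically exceeds $\sqrt n\,N^c$, whereas $\pi_0$ concentrates where the score is smaller. Steps 1–3 take place on the event $\|m\|_\infty\le m_0$, for a fixed $m_0$.

*Step 1: analyticity.* With $v=\hat m-m$, the optimality conditions are

$$\mathcal K(\hat Q,I)(v,\hat w)=(-\hat Qm,\zeta)-\lambda\big(e^{m+v}\hat w,\;e^{m+v}-e^m\big).$$

The inverse on the left is bounded on $L^\infty$ uniformly in $N$, and $\|\mathcal D^{-1}(\hat Qm,\zeta)\|_\infty\prec\varepsilon$. The contraction principle gives a solution of size $\prec\varepsilon$ that is holomorphic in $|\lambda|\le\lambda_0$, where $\lambda_0>0$ does not depend on $N$. By (4.6), it is the MAP point for $\lambda\ge0$. By a Neumann series and (2.2), $S$ is holomorphic on this disc, with $|S|\le N^C$ w.o.p.

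*Step 2: the derivative at zero.* At $\lambda=0$ all operators are nonnegative multipliers:

$$K=(I+QR)^{-1},\qquad \Sigma=RK,\qquad \hat K=(I+\hat QR)^{-1}\ge K.$$

The data $z$ have covariance $\eta^2(QK)^{-1}$, and $\mu=Kz$, $\hat m=\hat Kz$. Put

$$g=Q\mu,\qquad u=m-\mu,\qquad \hat u=m-\hat m=u-(\hat K-K)z .$$

The field $u$ is independent of $z$. Differentiating the linearized problem in $\lambda$ gives

$$\mu'=\Sigma(e^{\hat m}g)+K\big(e^{\hat m}(u+e^{\hat u}-1-\hat u)\big),\qquad \operatorname{tr}(KJ)'=2\operatorname{tr}(K-K^2)\int e^{\hat m}.$$

Since $\mathbb E[g\,\Sigma g]=\eta^2\operatorname{tr}(K-K^2)$ pointwise, (2.2) yields $\eta^2S'(0)=\int e^{\hat m}f$ up to an error $\prec\varepsilon^5$, where

$$f=g\,\Sigma g-\mathbb E[g\,\Sigma g]+\big(u+\tfrac12\hat u^2+\tfrac16\hat u^3\big)Kg .$$

Consider the covariance function of one of $g,\Sigma g,Kg,u,\hat u$ with any of these fields or with $\hat m$. Using $(\hat K-K)z=R\hat K(I-\hat Q/Q)g$, we see that its Fourier coefficients are $O(\eta^2(1+\Lambda_N)^{-2\min(s,2)})$. It is therefore $O(\varepsilon^2)$ uniformly and $O(\varepsilon^2n^{-1/2})$ in $L^2$.

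Weighting by $e^{\hat m(x)}$ shifts each Gaussian field by its covariance with $\hat m(x)$. Write $[\cdot,\cdot]$ for covariance at a single point. The weighted mean of $f(x)$ is

$$\bar f=[g,\hat m][\Sigma g,\hat m]+\tfrac12[\hat u,\hat u][Kg,m]+[\hat u,\hat m][\hat u,Kg]+O(\varepsilon^6).$$

The first term is $\eta^4\operatorname{tr}\hat K\operatorname{tr}(\Sigma\hat K)\asymp\varepsilon^4$. The second is nonnegative, since $[Kg,m]=\eta^2\operatorname{tr}K^2$. The third is a product of two nonpositive numbers, since $\hat K\ge K$. Thus $\bar f\ge c'\varepsilon^4$.

To compute the second moment of $\int e^{\hat m}(f-\bar f)$, weight by $e^{\hat m(x)+\hat m(x')}$ and apply Wick's formula. The result is a polynomial in covariances that vanishes when all covariances between $x$ and $x'$ vanish. Its lowest terms have degree two. They contain two such cross covariances, because the quadratic part of $f$ is centered. All other terms have degree at least three. The second moment is therefore

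$$O(\varepsilon^4/n+\varepsilon^6/\sqrt n)=o(\varepsilon^8),$$

because $\nu<d/4$. Hence $S'(0)\ge c''e^{-m_0}n\varepsilon^2$ outside an event of probability $o(1)$.

*Step 3: propagation in $\lambda$.* Let $\lambda_1\le\lambda_0/2$. The Taylor polynomial $S_q$ of degree $q=\lceil C\log N/\log(\lambda_0/\lambda_1)\rceil$ approximates $S$ within $1$ on $I=[0,\lambda_1]$. The inequalities of Markov and Remez [19] state that

$$|S_q'(0)|\le\frac{2q^2}{\lambda_1}\sup_I|S_q|,\qquad \sup_I|S_q|\le\Big(\frac{4\lambda_1}{|E|}\Big)^q\sup_E|S_q|\quad\text{for }E\subset I.$$

The first gives $\sup_I|S_q|\ge2\sqrt n\,N^{2c}$ for large $N$. Applying the second to $E=\{\lambda\in I:|S(\lambda)|\le\sqrt n\,N^c\}$ gives

$$|E|/\lambda_1\le4N^{-c/q}=4(\lambda_1/\lambda_0)^{c/C}+o(1).$$

*Step 4: separation.* The function $\ell^{\rm lin}$ does not depend on $\tau$. Lemma 4.2 with $\tau$ small therefore gives $\sup_\Theta|\partial_t^2\ell^{\rm lin}|\le nN^c$ w.o.p. With $\chi(t)=(t-t_-)(t_+-t)$, integration by parts gives

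$$\int\chi^2(\partial_t\ell^{\rm lin})^2\,d\pi_0=\int\big((\chi^2)''-\chi^2\partial_t^2\ell^{\rm lin}\big)\,d\pi_0\le CnN^c .$$

So the set $A_y=\{\theta:\chi|\partial_t\ell^{\rm lin}|>\sqrt n\,N^{3c/4}\}$ has $\pi_0$-mass tending to zero.

On the other hand, $\mathbb E\,\pi(A_y|y)=\mathbb P(\theta\in A_y)$. By Step 3 and Fubini's theorem, the average of this probability over $\lambda\in I$ is at least

$$1-\mathbb P(\|m\|_\infty>m_0)-4(\lambda_1/\lambda_0)^{c/C}-o(1).$$

Let $\lambda_1\to0$ and then $m_0\to\infty$. The last assertion follows from Fatou's lemma. ∎

## 6. Conclusions and discussion

For the elliptic problems considered here, the amortization of [1] extends to nonlinear forward maps at every prior smoothness. A single linearization can misplace the marginal almost entirely, even for weak nonlinearities and the usual bi-Laplacian prior in three dimensions. To the accuracy that matters, however, its error is an analytic function of the coarse part of the field and of the amplitude. A fixed number of simulations removes it, and what remains is a fixed number of linear problems with hyperparameter-independent operators.

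The smallest admissible order is open. Our condition gives $k=48$ for $s=2$ and $d=3$, and the constants grow with $k$. The proof uses neither the parity of the leading error terms nor an optimized estimate of the coarse state, so a much smaller order may suffice.

Two extensions would need new arguments. In overdetermined problems, such as permeability estimation from several flow experiments, the derivative of the forward map is not invertible in the sense of Assumption 2.1, and Lemma 2.2 no longer applies. In addition, our results supply the weights of the mixture over $\theta$ but not its components. Marginals of the field itself still require an accurate treatment of the nonlinear conditional posterior.
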